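# INTEGRAL POINTS IN THE INTERSECTION OF A GRAPHIC SUBMODULAR FLOW SYSTEM WITH ITS MIRROR IMAGE

Claude

*Autonomous unpublished manuscript*

Graphs and digraphs are finite and loopless, and may have parallel edges. For a digraph $D=(V,A)$ and $y\in\mathbb{R}^A$, let $\partial y\in\mathbb{R}^V$ be the vector of net outflows, so that $\partial y(U)=y(\delta^+(U))-y(\delta^-(U))$ for $U\subseteq V$. By a *submodular flow system* we mean a system $\partial y(U)\le f(U)$, $U\in\mathcal{C}$, where $f$ is an integer-valued crossing submodular function on a crossing family $\mathcal{C}$. Its *mirror image* in an integral box $\ell\le y\le u$ is obtained by substituting $\ell+u-y$ for $y$. This is again a submodular flow system, with function $U\mapsto f(V\setminus U)+\partial(\ell+u)(U)$. A *dicut* is a set $\delta^-(U)$ with $\emptyset\ne U\ne V$ and $\delta^+(U)=\emptyset$, and a *$k$-dijoin* is a set of arcs meeting every dicut at least $k$ times.

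Our starting point is the following theorem.

**Theorem 1** (Abdi, Cornuéjols and Zambelli, 2023, [1])**.** *On a weakly connected digraph, any two submodular flow systems together form a totally dual integral system.*

In applications, the integral solution provided by Theorem 1 must also lie in a box. Abdi conjectured that adding a box preserves at least half-integrality, and Goemans and Pan [12] refuted this. It remains to ask when weak connectivity does produce an integral point in the box. When a set is to be split into two parts that satisfy the same requirement, the second system is the mirror image of the first. The following two conjectures lead to problems of this kind.

**Conjecture 2** (Király, [13]; see also [7])**.** *A digraph in which every dicut has at least $2k$ arcs contains two disjoint $k$-dijoins.*

**Conjecture 3** (Akrami, Liu, Raj and Végh, 2025, [4])**.** *There is a function $g$ with the following property. If the ground set of a matroid is a disjoint union of $k$ bases, and $S_1,\dots,S_m$ are disjoint subsets of it, then it has a partition into bases $B_1,\dots,B_k$ with $\bigl||B_i\cap S_j|-|S_j|/k\bigr|\le g(m)$ for all $i,j$.*

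Conjecture 2 holds when the underlying graph is $2k$-edge-connected [1]. In general, Cornuéjols, Liu and Ravi [7] reach its conclusion when every dicut has at least $6k$ arcs. For $k=1$, Abdi, Dalirrooyfard and Neuwohner [2] proved the weighted version when the arcs of positive weight are connected.

Conjecture 3 is proved for $m\le2$ in [4], and a weighted form of the case $m=1$ is proved in [6]. For graphic matroids, Fekete and Szabó [10] had treated one set, as well as three disjoint stars. For strongly base orderable matroids, the conjecture follows from a theorem of Davies and McDiarmid [9]. The authors of [4] suggest that even the constant function $g=2$ might work.

In this note, we show that weak connectivity yields an integral point in the box for a system and its mirror image, provided that the submodular function comes from a class of matroids containing all graphic and cographic ones.

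We call a graph $K$ a *double tree* if its edge set is the disjoint union of two spanning trees. We call $R\subseteq E(K)$ a *half* of $K$ if both $R$ and $E(K)\setminus R$ are spanning trees. Gluing double trees at one vertex gives a double tree, whose halves are the unions of halves of the pieces. We call a matroid *tree-orderable* if, for any two bases $B$ and $B'$, there is a double tree $K$ with edge set $B\triangle B'$ such that $(B\cap B')\cup R$ is a basis for every half $R$ of $K$.

Graphic matroids are tree-orderable: represent the matroid by a connected graph, contract $B\cap B'$, and delete the edges outside $B\cup B'$. So are strongly base orderable matroids, with $K$ glued from pairs of parallel edges. The class is closed under duality, using the same $K$, and under direct sums, by gluing. We call $f:2^V\to\mathbb{Z}$ *tree-orderable* if

$$f(U)=r\left(h^{-1}(U)\right)+z(U),\qquad\forall U\subseteq V,$$

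where $r$ is the rank function of a tree-orderable matroid on a set $E$, $h:E\to V$ is any map, and $z\in\mathbb{Z}^V$. Such a function is submodular.

**Theorem 4.** *Let $D=(V,A)$ be a weakly connected digraph, let $\ell,u\in\mathbb{Z}^A$ satisfy $\ell_e<u_e$ for all $e\in A$, and let $f:2^V\to\mathbb{Z}$ be tree-orderable with $f(V)=0$. If the system*

$$\partial y(U)\le f(U),\qquad\forall U\subseteq V,\tag{1a}$$

$$\partial(\ell+u-y)(U)\le f(U),\qquad\forall U\subseteq V,\tag{1b}$$

$$\ell_e\le y_e\le u_e,\qquad\forall e\in A,\tag{1c}$$

*has a real solution, then it has an integral solution.*

The matroid need not be related to $D$ in any way. Our first application proves Conjecture 3 for tree-orderable matroids with an absolute constant, and for laminar families rather than only disjoint sets.

**Theorem 5.** *Let $E$ be a union of $k\ge2$ disjoint bases of a tree-orderable matroid, for instance of $k$ edge-disjoint spanning trees of a graph. Let $\mathcal{L}$ be a laminar family of subsets of $E$. Then $E$ has a partition into bases $B_1,\dots,B_k$ such that*

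$$\left||B_i\cap L|-\frac{|L|}{k}\right|\le4-\frac6k,\qquad\forall i\in[k],\ \forall L\in\mathcal{L}.$$

*If $k$ is a power of $2$, the bound can be replaced by $2-2/k$.*

For $k=2$ the bound is $1$, which is optimal for $K_4$ and its three perfect matchings. This case also proves the fair representation conjecture of Aharoni, Berger, Kotlar and Ziv [3] for the pair formed by the graphic and cographic matroids of a double tree, with any number of classes. Theorem 5 also gives a relaxation of Rota's basis conjecture for graphs. Any $n$ edge-disjoint spanning trees with $n$ edges each can be rearranged into $n$ spanning trees, each using at most four edges of every original tree.

Our second application lowers the $6k$ of [7] to $4k$. For a dicut $C$ of $D$, let $q(C)$ be the number of weak components of $D-C$.

**Theorem 6.** *Let $D=(V,A)$ be a digraph, let $k\ge1$ be an integer, and let $w\in\mathbb{Z}_{\ge0}^A$ be such that the arcs of positive weight form a weakly connected spanning subdigraph. Suppose that*

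$$w(C)\ge2k\,(q(C)-1)\qquad\text{for every dicut }C.\tag{2}$$

*Then $w=y+y'$ for some $y,y'\in\mathbb{Z}_{\ge0}^A$ such that $y(C),y'(C)\ge k\,(q(C)-1)\ge k$ for every dicut $C$. Condition (2) holds whenever every dicut has weight at least $4k$.*

On a minimal dicut we have $q(C)=2$, so there (2) is just the hypothesis of Conjecture 2. A recent theorem on disjoint in- and out-branchings [5] yields $\lfloor\tau/3\rfloor$ disjoint dijoins when every dicut has weight at least $\tau$. We do not improve that number, but grouping those dijoins into two $k$-dijoins again requires $\tau\ge6k$.

All three theorems rest on a parity argument. A *pairing* of a set is a partition of it into pairs. A subset *splits* a pairing if it contains exactly one element of every pair. For a double tree $K$ with at least one edge and a pairing $\mu$ of $E(K)$, let $N_K(\mu)\in\mathbb{F}_2$ be the number, modulo $2$, of unordered pairs $\{R,E(K)\setminus R\}$ in which $R$ is a half that splits $\mu$. Equivalently, $N_K(\mu)$ counts the halves that split $\mu$ and contain one prescribed edge.

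**Lemma 7.** *Every double tree $K$ with at least one edge has a pairing $\mu$ with $N_K(\mu)=1$.*

*Proof.* We use the standard reduction of double trees at a vertex of small degree, with induction on the number $n$ of vertices. If $n=2$, then $K$ consists of two parallel edges and the claim is clear. Let $n\ge3$. Since $K$ has $2n-2$ edges and minimum degree at least $2$, some vertex $v$ has degree $2$ or $3$.

Suppose that $v$ is incident with exactly two edges $e_1,e_2$. Then $K'=K-v$ is a double tree, and the halves of $K$ are the sets $R'+e_1$ and $R'+e_2$ for halves $R'$ of $K'$. Take $\mu'$ with $N_{K'}(\mu')=1$. Obtain $\mu$ by replacing one pair $\{s_1,s_2\}$ of $\mu'$ with $\{e_1,s_1\}$ and $\{e_2,s_2\}$. A half that splits $\mu$ contains exactly one of $e_1,e_2$, and hence exactly one of $s_1,s_2$. Conversely, each half of $K'$ that splits $\mu'$ extends uniquely to a half of $K$ that splits $\mu$. Thus $N_K(\mu)=1$.

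Now suppose that $v$ is incident with exactly three edges $e_i=vv_i$, $i=1,2,3$. Number them so that some half contains $e_1$ and $e_2$. Then $v_1\ne v_2$, and adding a new edge $e^*=v_1v_2$ to $K-v$ gives a double tree $K'$. Take $\mu'$ with $N_{K'}(\mu')=1$. Obtain $\mu$ by replacing the pair $\{e^*,s\}$ of $\mu'$ with $\{e_3,s\}$ and $\{e_1,e_2\}$.

Call $S\subseteq E(K-v)$ *admissible* if $S+e^*$ splits $\mu'$, the set $S$ is a spanning forest of $K-v$ with two components, and $E(K-v)\setminus S$ is a spanning tree of $K-v$. Say that $S$ *separates* two vertices if they lie in different components of $S$. The halves of $K$ that contain $e_3$ and split $\mu$ are exactly the sets $S+e_i+e_3$, where $i\in\{1,2\}$ and $S$ is admissible and separates $v_i$ from $v_3$. For a given admissible $S$, the number of such $i$ is odd if and only if $S$ separates $v_1$ from $v_2$. The admissible sets with this last property are exactly those for which $S+e^*$ is a half of $K'$ that splits $\mu'$. Hence $N_K(\mu)=N_{K'}(\mu')=1$. □

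**Lemma 8.** *Let $K$ be a double tree, and let $s_i,t_i$ for $i\in\mathbb{Z}_3$ be six distinct edges of $K$. Let $\mu_0,\mu_1,\mu_2$ be pairings of $E(K)$ that agree outside these six edges, where $\mu_j$ contains the pairs $\{s_i,t_{i+j}\}$ for $i\in\mathbb{Z}_3$. Then*

$$N_K(\mu_0)+N_K(\mu_1)+N_K(\mu_2)=0.$$

*Proof.* We compute over $\mathbb{F}_2$. Fix a half $T$ and let $T'=E(K)\setminus T$. Represent the graphic matroid of $K$ by $[\,I\mid Q\,]$, where the rows of $Q$ are indexed by $T$ and its columns by $T'$. A set $R$ of size $|T|$ is a half if and only if

$$\det Q[T\setminus R,\ T'\cap R]\cdot\det Q[T\cap R,\ T'\setminus R]=1.$$

Let $\sigma$ range over the pairings that match $T$ with $T'$, and let $Q_\sigma$ be the product of the entries of $Q$ indexed by the pairs of $\sigma$. Expanding both determinants shows that their product is the sum of $Q_\sigma$ over those $\sigma$ that are split by $R$.

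For any pairing $\mu$, the union of $\sigma$ and $\mu$ is a collection of even cycles on the set $E(K)$, a common pair being a cycle of length $2$. If there are $c$ cycles, then exactly $2^{c-1}$ sets split both pairings and contain a prescribed edge. Therefore

$$N_K(\mu)=\sum_{\sigma\,:\ \sigma\cup\mu\text{ is one cycle}}Q_\sigma.$$

It suffices to show that, for each $\sigma$, the union $\sigma\cup\mu_j$ is one cycle for an even number of indices $j$.

The union of $\sigma$ with the pairs common to $\mu_0,\mu_1,\mu_2$ consists of three paths, whose ends are the six special edges, and possibly some cycles. If there is a cycle, no index $j$ qualifies. Otherwise, the paths define a pairing $\nu$ of the six edges, and $\sigma\cup\mu_j$ is one cycle exactly when $\nu$ and $\mu_j$ share no pair.

A pair $\{s_i,t_{i'}\}$ belongs to $\mu_j$ only for $j=i'-i$, and $\nu$ has either one or three pairs of this form. If it has one, then two indices qualify. If it has three, then their differences $i'-i$ sum to zero in $\mathbb{Z}_3$, so they are all equal or all distinct. Accordingly, two indices qualify or none does. □

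For a map $h:E\to V$ and $X\subseteq E$, let $h[X]\in\mathbb{Z}^V$ be the vector with entries $|X\cap h^{-1}(v)|$. The next statement is the combinatorial form of Theorem 4.

**Proposition 9.** *Let $G$ be a connected graph on $V$ and let $K$ be a double tree. Let $h:E(K)\to V$ satisfy $|h^{-1}(v)|\equiv\deg_G(v)\pmod2$ for all $v\in V$. Then there are a half $R$ of $K$ and an orientation of $G$ whose out-degree and in-degree vectors satisfy*

$$d^+-d^-=h[R]-h[E(K)\setminus R].\tag{3}$$

*Proof.* First let $G$ be a tree. If $K$ has no edges, then $G$ is a single vertex and there is nothing to prove. Otherwise, associate with each pair $\{a,b\}\subseteq E(K)$ the path of $G$ between $h(a)$ and $h(b)$. By Lemma 7, there are pairings $\mu$ with $N_K(\mu)=1$. Choose one whose paths have minimum total length.

We claim that every edge $vv'$ of $G$ lies on exactly one of these paths. Let $W$ be the vertex set of the component of $G-vv'$ containing $v$. Modulo $2$, the number of paths through $vv'$ is

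$$|h^{-1}(W)|\equiv\sum_{x\in W}\deg_G(x)\equiv1.$$

If the claim fails, then $\mu$ has three pairs $\{a_i,b_i\}$, $i=0,1,2$, with $h(a_i)\in W$ and $h(b_i)\notin W$. Apply Lemma 8 with $\mu_0=\mu$, $(s_0,s_1,s_2)=(a_0,a_1,b_2)$ and $(t_0,t_1,t_2)=(b_0,b_1,a_2)$. It shows that we keep $N_K=1$ after replacing these three pairs by one of the triples

$$\{a_0,b_1\},\ \{a_1,a_2\},\ \{b_0,b_2\}\qquad\text{or}\qquad\{a_1,b_0\},\ \{a_0,a_2\},\ \{b_1,b_2\}.$$

Put $\lambda=\sum_i\bigl(\operatorname{dist}(h(a_i),v)+\operatorname{dist}(v',h(b_i))\bigr)$. The three old paths have total length $\lambda+3$, while the three new ones have total length at most $\lambda+1$. This contradicts the choice of $\mu$ and proves the claim.

Since $N_K(\mu)=1$, some half $R$ splits $\mu$. For each pair $\{a,b\}$ of $\mu$ with $a\in R$, direct its path from $h(a)$ to $h(b)$. By the claim, this is an orientation of $G$, and it satisfies (3).

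For a general $G$, fix a spanning tree. Replace each edge $vx$ outside it by an edge $vx'$, where $x'$ is a new vertex. For each such edge, glue to $K$ a double tree consisting of two parallel edges, and map these to $x$ and $x'$, respectively. The new graph is a tree and the parity condition still holds, so the first case applies. Now identify each $x'$ with its $x$. Every half contains exactly one edge from each added pair, so the contributions of the added edges to (3) cancel. □

*Proof of Theorem 4.* Write $f(U)=r(h^{-1}(U))+z(U)$ for a tree-orderable matroid $M$ on $E$, and let $x=\partial(\ell+u)-2z\in\mathbb{Z}^V$. Adding (1a) and (1b) at a real solution gives $x(U)\le2r(h^{-1}(U))$ for all $U\subseteq V$. Since $f(V)=0$, we have $x(V)=2r(E)$. In particular, $x(v)=x(V)-x(V-v)\ge0$ for all $v$.

Rado's theorem [15] states that a family of sets in a matroid has an independent transversal if the union of any $j$ of them has rank at least $j$. Apply it in $M\oplus M$ to the family that contains, for each $v$, the set of elements mapped to $v$, repeated $x(v)$ times. The transversal has size $2r(E)$, so it is a basis. Thus $M$ has bases $B,B'$ with $h[B]+h[B']=x$.

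Let $K$ be a double tree on $B\triangle B'$ as in the definition of tree-orderability. Let $G$ be the connected graph on $V$ with $u_e-\ell_e$ parallel edges in place of each arc $e$. Modulo $2$,

$$h[B\triangle B']\equiv x\equiv\partial(\ell+u)\equiv\deg_G.$$

Take $R$ and an orientation of $G$ from Proposition 9. Let $y_e$ be $\ell_e$ plus the number of copies of $e$ that are directed as $e$ is. Then $y$ is integral and satisfies (1c), and the left side of (3) equals $\partial(2y-\ell-u)$.

The sets $B_1=(B\cap B')\cup R$ and $B_2=(B\cap B')\cup(E(K)\setminus R)$ are bases, and

$$h[B_1]+h[B_2]=\partial(\ell+u)-2z,\qquad h[B_1]-h[B_2]=\partial(2y-\ell-u).$$

Hence $\partial y=h[B_1]+z$ and $\partial(\ell+u-y)=h[B_2]+z$. Since $B_1$ and $B_2$ are independent, (1a) and (1b) follow. □

*Proof of Theorem 5.* We may assume that $E\ne\emptyset$, that $E\in\mathcal{L}$ and that $\emptyset\notin\mathcal{L}$. We first show that, if $k=2j$, then $E$ can be split into two sets $R$ and $E\setminus R$, each a union of $j$ disjoint bases, with

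$$\bigl||R\cap L|-|L|/2\bigr|\le1,\qquad\forall L\in\mathcal{L}.\tag{4}$$

Group the bases into $j$ pairs, and glue the corresponding double trees into a double tree $K$ with edge set $E$. Every half of $K$ is a union of $j$ disjoint bases. Let $G$ have vertex set $\mathcal{L}$. Join each $L\ne E$ to the smallest member properly containing it, by one edge if $|L|$ is odd and by two edges if $|L|$ is even. Let $h(e)$ be the smallest member containing $e$.

The number $|h^{-1}(L)|$ is $|L|$ minus the sizes of the maximal members properly contained in $L$. As $|E|$ is even, the parity condition of Proposition 9 holds. For $L\ne E$, summing (3) over the members contained in $L$ shows that $|R\cap L|-|L\setminus R|$ is the net flow across at most two edges. For $L=E$ this difference is zero. This proves (4).

Now define

$$c_1=0,\qquad c_{2j}=c_j+\frac1j,\qquad c_{2j+1}=\frac{2j}{2j-1}\,c_{2j}\qquad(j\ge1).$$

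Call $\max_{L\in\mathcal{L}}\bigl||B\cap L|-|L|/k\bigr|$ the *deviation* of a basis $B$. We show by induction on $k\ge1$ that there is a partition in which every deviation is at most $c_k$. The case $k=1$ is trivial. For $k=2j$, use (4) and apply the induction hypothesis to each side, with the trace of $\mathcal{L}$ on that side.

Let $k\ge3$ be odd, and choose a partition whose largest deviation $\Delta$ is minimum. The increasing function $\varphi(t)=c_{k-1}+t/(k-1)$ has slope less than $1$ and fixed point $c_k$. If one basis has deviation at most $t$, then applying the induction hypothesis to the other $k-1$ bases leaves each of them with deviation at most $\varphi(t)$. Suppose that $\Delta>c_k$, so that $\varphi(\Delta)<\Delta$. Rearrange $B_1,\dots,B_{k-1}$ in this way, and then $B_2,\dots,B_k$. Afterwards $B_1$ has deviation at most $\varphi(\Delta)$, and the others have deviation at most $\varphi(\varphi(\Delta))<\Delta$. This contradicts the choice of the partition.

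It remains to bound $c_k$. We have $c_2=1$ and $c_3=2$, both equal to $4-6/k$. If $j\ge2$ and $c_j\le4-6/j$, then

$$c_{2j}\le4-\frac5j\le4-\frac6{2j},\qquad c_{2j+1}\le\frac{8j-10}{2j-1}=4-\frac6{2j-1}\le4-\frac6{2j+1}.$$

If $k$ is a power of $2$, the recursion gives $c_k=2-2/k$. □

*Proof of Theorem 6.* Add $w(A)+|V|$ parallel copies of weight zero to every arc. This changes neither the weights of the dicuts nor the numbers $q(C)$. For $U\subseteq V$, let $i(U)$ be the number of arcs inside $U$, let $d^\pm(U)=|\delta^\pm(U)|$, and let $c(U)$ be the number of weak components of $D[U]$, with $c(\emptyset)=0$.

Let $H$ be obtained from the underlying graph of $D$ by subdividing every edge once, and let $h$ map each edge of $H$ to its end in $V$. Let $r$ and $r^*$ be the graphic and cographic rank functions of $H$. For $X=h^{-1}(U)$, we have

$$r(X)=|U|+i(U)+d^+(U)+d^-(U)-c(U).$$

Since $r^*(X)=|X|+r(E(H)\setminus X)-r(E(H))$, it follows that

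$$r(X)+r^*(X)-|X|=d^+(U)+d^-(U)+1-c(U)-c(V\setminus U).$$

Both $|X|$ and $d^+(U)-d^-(U)$ are additive in $U$. Therefore

$$f(U)=k\left(2d^+(U)+1-c(U)-c(V\setminus U)\right)$$

is tree-orderable, its matroid being the direct sum of $k$ graphic and $k$ cographic matroids of $H$. Moreover, $f(\emptyset)=f(V)=0$.

Consider system (1) on the arcs of positive weight, with $\ell=0$ and $u=w$. We check that $w/2$ is a solution. If an arc of $D$ leaves $U$, then the added copies ensure that $f(U)\ge w(A)\ge\partial w(U)/2$. For any other $U\ne\emptyset,V$, the set $C=\delta^-(U)$ is a dicut, and

$$\partial w(U)=-w(C),\qquad f(U)=-k\,(q(C)-1).$$

Here the required inequality is (2). Theorem 4 now gives an integral solution $y$, which we extend by zeros. For these same sets $U$, inequalities (1a) and (1b) say that $y(C)$ and $(w-y)(C)$ are at least $k(q(C)-1)$.

Finally, suppose that every dicut has weight at least $4k$. For a dicut $C$, each weak component of $D-C$ determines a dicut contained in $C$, and each arc of $C$ is counted by exactly two components. Thus $2w(C)\ge4k\,q(C)$, which implies (2). □

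*Remark.* Theorem 4 needs weak connectivity. Let $D$ consist of three disjoint arcs, with $\ell=\mathbf{0}$ and $u=\mathbf{1}$. Map the three perfect matchings of $K_4$ onto the pairs of ends of the three arcs, and let $z$ be $-1$ on heads and $0$ on tails. Then $\frac12\mathbf{1}$ solves (1). An integral solution would give a half of $K_4$ with exactly one edge in each perfect matching. However, every half of $K_4$ is a path whose two end edges form a perfect matching.

It also needs the second system to be the mirror image of the first. Take vertices $a_i,b_i$ for $i\in\mathbb{Z}_n$, with $n\ge5$. Take arcs $(a_i,a_0)$ and $(b_0,b_i)$ for $i\ne0$ with bounds $[0,1]$, and an arc $(a_0,b_0)$ with bounds $[1,2]$. For each $j\in\{0,1\}$, the constraints $0\le\partial y(a_i)=-\partial y(b_{i+j})\le1$ come from a tree-orderable function, whose matroid consists of $n$ parallel pairs. The common solutions in the box have value $nt$ on $(a_0,b_0)$ and value $t$ elsewhere, with $1/n\le t\le2/n$. None of them is even half-integral.

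*Remark.* Proposition 9 contains a form of the cycle-plus-triangles theorem. Let $G$ be a cycle whose vertices are partitioned into triples. For each triple, take a copy of $K_4$ and map its three perfect matchings to the three vertices. In the resulting orientation every triple contains exactly one source, so the sources form a stable set of the cycle that meets every triple. The existence of such a set was first proved by Fleischner and Stiebitz [11]. Petrov [14] gave a parity proof, which is the closest precursor of our argument that we know.

The identity on six points behind Lemma 8 is the three-strand Jones–Wenzl relation modulo $2$. The low rank over $\mathbb{F}_2$ of the relation "two pairings form one cycle" was exploited by Cygan, Kratsch and Nederlof [8]. Here that relation lets us shorten a pairing until its paths fit into an arbitrary tree, which is why connectivity alone suffices.

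Lemma 8 uses only that graphic matroids are binary, whereas Lemma 7 relies on a vertex of degree at most $3$. We do not know whether Theorem 4 holds for every crossing submodular function. If it does, then Conjecture 2 follows by taking $f=-k$ on the nonempty proper sets that no arc leaves. We also do not know how to find the integral solution in polynomial time.
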